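\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}

\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\setlist{noitemsep,topsep=2pt}

\title{Lower Bounds on Transformations between\\ Bounded-Order I-maps of Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meek's Conjecture, proved by Chickering, says that a directed acyclic graph (DAG) can be transformed into any of its I-maps one edge at a time, without ever gaining a $d$-separation.
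We ask how large the moves must be when only $d$-separations with conditioning sets of size at most $k$ are recorded.
For $k=0$, single-edge moves are known to connect each unconditional equivalence class.
We show that passing between nested classes on $n\ge6$ nodes takes moves of exactly $2\lfloor n/2\rfloor-2$ edges in the worst case, and we characterize the pairs for which single edges suffice.
For every $1\le k\le n-8$, the answer is $\Theta(n^2)$.
At $k=1$, one move may have to alter asymptotically half of all pairs of nodes.
At $k=n-8$, it may have to reverse $(1-o(1))\binom n2$ edges, which is asymptotically the largest number possible.
\end{abstract}

\section{Introduction}

Two transformational theorems underlie greedy causal discovery.
The first concerns \emph{equivalence}: covered edge reversals connect every Markov equivalence class \citep{C95}.
The second concerns \emph{inclusion}: edge insertions and covered edge reversals lead from a DAG to any of its I-maps.
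This is Meek's Conjecture \citep{M97}, which \citet{C02} proved in order to establish the consistency of Greedy Equivalence Search (GES).
Since independence tests are most reliable when the conditioning set is small \citep{WB06}, one would like versions of both theorems for conditioning sets of size at most $k$.
\citet{MDMS22} obtained the first for $k=0$, where the classes are the \emph{unconditional equivalence classes (UECs)}.
They noted the analogy between their moves and those of Meek's Conjecture, and proposed an extension to $k=1$.
Equivalence at every order $k$ has been characterized by \citet{WL20} and \citet{K23}.
For passing between UECs, \citet{DMMS22} give moves that connect all classes, and \citet{T08} studies edge operations on the representing graphs under the name of upper bound graphs.
To our knowledge, no bound is known on the size of moves that must respect inclusion.

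We determine this size exactly for $k=0$, and up to an absolute constant factor for all $1\le k\le n-8$.
At order $0$ it is linear in the number $n$ of nodes, and rewiring one node at a time suffices (Theorem~\ref{thm:zero}).
At every order from $1$ to $n-8$ it is quadratic (Theorem~\ref{thm:main}), although it equals one at order $n-2$.
So the equivalence theorem of \citet{MDMS22} cannot be strengthened to an inclusion theorem with moves of bounded size at any of these orders.

\section{Results}

Graphs that are compared have a common node set $V$ of size $n$.
We write $\pa_\D$, $\an_\D$ and $\de_\D$ for parents, ancestors and descendants in a DAG $\D$, and count each node among its own ancestors and descendants.
A walk is \emph{$Z$-open} if every occurrence of a node as a collider lies in $Z$ and every other occurrence lies outside $Z$.
Distinct nodes $v,w\notin Z$ are $d$-connected given $Z$, written $v\not\perp_\D w\mid Z$, if and only if a $Z$-open walk joins them \citep{S98}.
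The \emph{order} of this statement is $|Z|$.
Two nodes are \emph{$k$-separable} if some set of size at most $k$ $d$-separates them.
They are \emph{dependent} if they have a common ancestor, that is, if they are $d$-connected given $\emptyset$, and \emph{independent} otherwise.
The dependent pairs are the edges of the \emph{unconditional dependence graph} $\U^\D$, in which the closed neighborhood of $v$ is denoted $N_\D[v]$.
If $v$ is a source, then $N_\D[v]=\de_\D(v)$.
A walk without colliders consists of two directed paths out of one node, its \emph{top}.
We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A $Z$-open walk between $v$ and $w$ stays in $\an(\{v,w\}\cup Z)$.
\item If $v\not\perp x\mid Z$ and $x\not\perp w\mid Z$, and $x$ is a source or lies in $\an(Z)$, then $v\not\perp w\mid Z$.
(Concatenate the walks. If $x$ becomes a collider, insert a detour down to $Z$ and back.)
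\item If $v$ and $w$ are nonadjacent and $w\notin\de(v)$, then $v\perp w\mid\pa(v)$.
\end{enumerate}

\begin{defn}
We write $\D\le_k\D'$, and call $\D'$ an \emph{order-$k$ I-map} of $\D$, if every $d$-separation of order at most $k$ in $\D'$ holds in $\D$.
The \emph{distance} between two DAGs is the number of pairs of nodes on which they differ, so that an insertion, a deletion and a reversal each count once.
A sequence of DAGs $\D=\D_0\le_k\D_1\le_k\dots\le_k\D_m=\D'$ is called \emph{monotone}, and its \emph{width} is the largest distance between consecutive terms.
Let $\rho_k(n)$ be the least $d$ such that every pair $\D\le_k\D'$ on $n$ nodes is joined by a monotone sequence of width at most $d$.
\end{defn}

\citet[Theorem~4]{C02} proved that if every $d$-separation of $\D'$ holds in $\D$, then insertions and covered edge reversals transform $\D$ into $\D'$ through DAGs.
Neither move creates a $d$-separation, so $\rho_{n-2}(n)=1$.

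Given $\D\le_k\D'$, we call a DAG $\F$ \emph{intermediate} if $\D\le_k\F\le_k\D'$.
Up to order $k$, it inherits the $d$-connections of $\D$ and the $d$-separations of $\D'$.
In particular, nodes that are $k$-separable in $\D'$ are nonadjacent in $\F$.
Neighborhoods in $\U^\F$ grow along directed paths \citep[cf.][Lemma~4.5]{TIL15}, so
\begin{equation}\label{eq:anc}
v\in\an_\F(w)\quad\Longrightarrow\quad N_\D[v]\subseteq N_\F[v]\subseteq N_\F[w]\subseteq N_{\D'}[w].
\end{equation}
Each of our lower bounds divides the intermediate DAGs into two types that are far apart, with $\D$ of one type and $\D'$ of the other.
Some step of every monotone sequence must then change the type.

\subsection{Monotone Transformations for Unconditional Independence}

Let $\E^\D=\{\de_\D(s): s\text{ a source of }\D\}$.
We call these sets the \emph{cliques} of $\D$; two nodes are dependent exactly when a clique contains both.
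We say that $\D$ \emph{refines} $\D'$ if each clique of $\D$ is contained in a clique of $\D'$.
Equivalently, every set of nodes with a common ancestor in $\D$ has one in $\D'$.

We use the following part of \citet[Theorem~9]{MDMS22}: if $\U^\D=\U^\G$, then single-edge insertions, reversals and deletions transform $\D$ into $\G$ through DAGs of the same UEC.
We may therefore choose a convenient member of each class.
In each clique of $\D$, pick a \emph{root} that lies in no other clique (its source is one choice), and draw an edge from the root to every other node of the clique.
The result is a DAG with the same cliques as $\D$, which we call \emph{flat}.
These are the minimal faithful posets of \citet{TIL15}.

\begin{lem}\label{lem:step}
Suppose $\U^\D\subsetneq\U^{\D'}$.
There are DAGs $\G$ and $\F$ with $\U^\D=\U^\G\subsetneq\U^\F\subseteq\U^{\D'}$ for which one of the following holds:
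\begin{enumerate}
\item $\F$ arises from $\G$ by one insertion, and $\F$ refines $\D'$ if $\D$ does;
\item $\D$ does not refine $\D'$, $n\ge6$, and $\F$ differs from $\G$ on at most $2\lfloor n/2\rfloor-2$ pairs, all of which contain one common node.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ be the set of sources of $\D'$, and put $C'_b=\de_{\D'}(b)=N_{\D'}[b]$ for $b\in B$.
A clique of $\D$ that contains $b$ is contained in $C'_b$, and so contains no other node of $B$.
Let $\G$ be a flat DAG for $\D$, and let $C_a$ denote the clique with root $a$.
If $v\notin C_a$ and $C_a\cup\de_\G(v)\subseteq C'_b$ for some $b$, then inserting $a\to v$ gives outcome~1, since the only new clique is $C_a\cup\de_\G(v)$.

If some $b\in B$ lies in two cliques of $\D$, this applies with their roots as $a$ and $v$.
Otherwise, choose $\G$ so that every node of $B$ is a root.
We again obtain outcome~1 unless
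\begin{equation}\label{eq:stuck}
\de_\G(v)\not\subseteq C'_b\qquad\text{for all } b\in B \text{ and } v\in C'_b\setminus C_b .
\end{equation}

So assume \eqref{eq:stuck}.
Non-roots have no children, so $C_b$ and $C'_b$ contain the same non-roots.
As $\U^\G\ne\U^{\D'}$, there is therefore a root $x\notin B$.
By \eqref{eq:stuck}, no $C'_b$ contains $C_x$, so $\D$ does not refine $\D'$.
Put $Y=C_x\setminus\{x\}$ and $T(v)=\{b\in B: v\in C'_b\}$.
The sets $T(v)$ for $v\in C_x$ are nonempty and intersect pairwise, but have no common element.
Hence a minimal set $H\subseteq T(x)$ that meets $T(y)$ for all $y\in Y$ has $|H|\ge2$.

Obtain $\F$ from $\G$ by deleting $x\to y$ for all $y\in Y$ and inserting $h\to x$ for all $h\in H$.
The clique $C_x$ disappears, each $C_h$ becomes $C_h\cup\{x\}\subseteq C'_h$, and the other cliques are unchanged.
Any two nodes of $Y$ lie in a common $C_b$, and each $y\in Y$ lies in some $C_h$.
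Thus no dependence is lost, and $\U^\G\subsetneq\U^\F\subseteq\U^{\D'}$.

The move changes $|Y|+|H|$ pairs.
By minimality, each $h\in H$ has a node $y_h\in Y$ with $T(y_h)\cap H=\{h\}$.
Two of these sets $T(y_h)$ meet in a node $c\in B\setminus H$.
Hence $n\ge|Y|+|H|+2\ge6$, and we are done unless $n$ is odd and $n=|Y|+|H|+2$.
In that case $B=H\cup\{c\}$, $T(y_h)=\{h,c\}$ for all $h$, and some $y\in Y$ is not among the $y_h$.
If $c\notin T(y)$, then $T(y)=H$, and we keep the edge $x\to y$ in $\F$.
If $c\in T(y)$, then $T(y)\supseteq T(y_h)$ for some $h$, and we add $y_h\to y$ to both graphs and delete $x\to y$ from $\G$.
In either case the cliques of both graphs are unchanged and their distance drops to $n-3$.
\end{proof}

\begin{thrm}\label{thm:zero}
A pair $\D\le_0\D'$ is joined by a monotone sequence of single-edge moves if and only if $\D$ refines $\D'$.
It is always joined by a monotone sequence in which each step changes only edges at one node.
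Moreover, $\rho_0(n)=1$ for $2\le n\le5$, and $\rho_0(n)=2\lfloor n/2\rfloor-2$ for $n\ge6$.
\end{thrm}

\begin{proof}
Alternating Lemma~\ref{lem:step} with single-edge moves inside a UEC gives the sufficiency of refinement, the second assertion, and the upper bounds on $\rho_0(n)$.

For necessity, let $\F\le_0\F'$ be at distance one and let $s$ be a source of $\F$.
If $s$ is a source of $\F'$, then $\de_\F(s)=N_\F[s]\subseteq N_{\F'}[s]=\de_{\F'}(s)$.
Otherwise $\F'$ has a new edge $v\to s$, and the only edge that can have been lost is $s\to v$.
Then $\de_\F(s)\subseteq\de_{\F'}(v)$.
So $\F$ refines $\F'$, and refinement is transitive.

For the lower bound, let $m=\lfloor n/2\rfloor-1\ge2$.
Take nodes $x,c,h_1,\dots,h_m,y_1,\dots,y_m$, and one isolated node if $n$ is odd.
Both $\D$ and $\D'$ contain $c\to y_i\leftarrow h_i$ for all $i$.
In addition, $\D$ contains all edges $x\to y_i$, and $\D'$ contains all edges $h_i\to x$.
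Then $\U^{\D'}$ is $\U^\D$ with the pairs $\{x,h_i\}$ added.

Let $\F$ be intermediate.
The only node dependent on both $c$ and $h_i$ in $\D'$ is $y_i$, so $y_i$ has no children in $\F$ by \eqref{eq:anc}.
The same implication excludes $x\to h_i$.
Hence the $h_i$ are sources, the parents of $x$ are among the $h_i$, and its children are among the $y_i$.
If $x$ is a source, it must be a parent of every $y_i$.
Otherwise $h_i\to x$ for some $i$.
For $j\ne i$ we then have $x\notin\an_\F(y_j)$, since $h_i$ and $y_j$ are independent.
The only possible common ancestor of $x$ and $y_j$ is thus $h_j$, so $h_j\to x$.
Hence all $h_j$ are parents of $x$, and $x$ has no children.
DAGs of these two types differ on at least $2m$ pairs.
\end{proof}

For $m=2$, the DAG $\D'$ above is the familiar triangle of three variables that have common causes in pairs but no cause common to all three \citep[see][]{SA15}.

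\subsection{Monotone Transformations for Small Conditioning Sets}

Lemma~\ref{lem:step} removes unwanted sources one at a time.
At order $1$, we can force many sources to be removed at once by tying each of them to the orientation of one short path.
We use the fact that nodes with $k+1$ common parents behave, up to order $k$, as if they had a latent confounder.
This fact also underlies the incompatible pairs of \citet{WL20} and the $k$-closure graphs of \citet{K23}.

\begin{defn}\label{def:one}
Let $4\le q\le p\le\binom q2$, and let $Y$ be a set of size $q$.
Let $X$ be a family of $p$ two-element subsets of $Y$ that includes the edges of a cycle through all of $Y$.
Call $x\in X$ and $y\in Y$ \emph{linked} if $y\notin x$, and let $L(v)$ be the set of elements linked to $v$.
With three further nodes $a,b,c$, the $q+6$ \emph{target sets} are
\[
\{y\}\cup L(y)\quad(y\in Y),\qquad \{t\}\cup X\quad\text{and}\quad\{t\}\cup Y\quad(t\in\{a,b,c\}).
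\]
Let $S$ contain two new nodes for each target set, those for $\{y\}\cup L(y)$ being $s_y$ and $s'_y$.
On the $p+3q+15$ nodes $X\cup Y\cup\{a,b,c\}\cup S$, define two DAGs:
\begin{itemize}
\item $\D$ has the edges $x\to y$ for linked pairs, $x\to a$ for all $x\in X$, and $a\to b\to c$;
\item $\D'$ has the edges $c\to b\to a$, and edges from each $s\in S$ to all nodes of its target set.
\end{itemize}
\end{defn}

There are $p(q-2)$ linked pairs.
Each $L(v)$ has at least two elements, and
\begin{equation}\label{eq:antichain}
L(v)\not\subseteq L(v')\qquad\text{for distinct } v,v' \text{ both in } X \text{ or both in } Y.
\end{equation}
In $\D'$, nodes $x\in X$ and $y\in Y$ are dependent exactly when they are linked, and their common ancestors are then $s_y$ and $s'_y$.
The skeleton induced on $\an_{\D'}(\{a,b,c\})$ is a tree, so (F1) gives
\begin{equation}\label{eq:trigger}
a\perp_{\D'}c\mid b,\qquad s\perp_{\D'}b\mid c\quad\text{for all } s\in\pa_{\D'}(c).
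\end{equation}

\begin{lem}\label{lem:one}
The DAGs of Definition~\ref{def:one} satisfy $\D\le_1\D'$, and every intermediate DAG $\F$ has one of two types:
\begin{enumerate}
\item for all linked $x,y$, it contains $x\to y$, and $x$ is adjacent to neither $s_y$ nor $s'_y$;
\item for all linked $x,y$, it contains $s_y\to x\leftarrow s'_y$, and $x$ is not adjacent to $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $v\not\perp_\D w\mid Z$ with $|Z|\le1$, so that $v,w\notin S$.
We check that $v\not\perp_{\D'}w\mid Z$.
This is clear if $v$ and $w$ are adjacent in $\D'$, or if they lie in a common target set and so have two common parents.
If $\{v,w\}=\{a,c\}$, then $Z\ne\{b\}$, and $c\to b\to a$ is open.
The remaining case is an unlinked pair $x\in X$, $y\in Y$.
In $\D$, the node $x$ is a source and not an ancestor of $y$, so $Z=\{z\}$ for a descendant $z\in L(x)\cup\{a,b,c\}$ of $x$.
Such a node shares one target set with $x$ and another with $y$.
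This gives an open path $x\leftarrow s\to z\leftarrow s'\to y$ in $\D'$.
Hence $\D\le_1\D'$.

Now let $\F$ be intermediate and let $x\in X$.
Every $v\notin S\cup\{x\}$ has an ancestor $x'\in X\setminus\{x\}$ in $\D$, so $L(x')\subseteq N_\D[v]$.
Since $N_{\D'}[x]\cap Y=L(x)$, we get $v\notin\an_\F(x)$ from \eqref{eq:anc} and \eqref{eq:antichain}.
No two nodes of $S$ are adjacent in $\F$, because they are independent in $\D'$.
Therefore
\begin{equation}\label{eq:parents}
\text{every proper ancestor of $x$ in $\F$ lies in $S$, is a source, and is a parent of $x$.}
\end{equation}

We next show that either all nodes of $X$ are sources of $\F$ or none are.
Suppose that $b\in\an_\F(c)$, and let $x\in X$.
Some source $s$ of $\F$ is a common ancestor of $x$ and $b$.
If $s\ne x$, then $s\in S$, and $s$ is dependent on $c$, so $s\in\pa_{\D'}(c)$.
But a directed path from $s$ to $b$ in $\F$ avoids $c$ by acyclicity, contradicting \eqref{eq:trigger}.
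So every $x$ is a source.
Suppose instead that $b\notin\an_\F(c)$.
If some $x$ were a source, it would have a directed path to $c$, necessarily avoiding $b$.
Since also $x\not\perp_\F a\mid b$, (F2) would give $a\not\perp_\F c\mid b$, contradicting \eqref{eq:trigger}.

Assume that all nodes of $X$ are sources, and let $x,y$ be linked.
Then $a,y\in\de_\F(x)$.
The nodes $s_y$ and $s'_y$ are independent of $a$, so they are not descendants of $x$ and hence not adjacent to it.
Consider an interior node $v$ of a directed path from $x$ to $y$.
It is not a source, so $v\notin X$.
It is dependent on both $x$ and $y$ and differs from $s_y,s'_y$, so $v\notin S$.
Thus $v\in Y\cup\{a,b,c\}$, and $N_\D[v]\supseteq L(y')$ for some $y'\in Y\setminus\{y\}$.
As $N_{\D'}[y]\cap X=L(y)$, this contradicts \eqref{eq:anc} and \eqref{eq:antichain}.
So the path is the edge $x\to y$, and $\F$ has type~1.

Finally, assume that no node of $X$ is a source, and let $x,y$ be linked.
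Some source is a common ancestor of $x$ and $y$.
By \eqref{eq:parents} it is a parent of $x$ in $S$, so it is $s_y$ or $s'_y$, say $s_y$.
The same argument for another $y'\in L(x)$ gives a parent of $x$ that is independent of $y$.
Hence $x\notin\an_\F(y)$, and with \eqref{eq:parents} this shows that $x$ and $y$ are nonadjacent.
From $\D$ we inherit $x\not\perp_\F y\mid s_y$.
An open walk has no collider, since $s_y$ is a source.
Its top is a common ancestor of $x$ and $y$ other than $s_y$ and $x$, so it is $s'_y$.
By \eqref{eq:parents}, $s'_y\to x$, and $\F$ has type~2.
\end{proof}

The next lemma carries lower bounds to larger graphs and to higher orders.

\begin{lem}\label{lem:pad}
We have $\rho_k(n+1)\ge\rho_k(n)$ and $\rho_{k+1}(n+1)\ge\rho_k(n)$.
\end{lem}

\begin{proof}
Let $\D\le_k\D'$.
An isolated node added to both graphs is isolated in every intermediate DAG, which gives the first inequality.

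For the second, form $\D_+$ and $\D'_+$ by adding a node $z$ as a parent of all others.
Every separating set in these graphs contains $z$, and conditioning on $z$ amounts to deleting it.
So $\D_+\le_{k+1}\D'_+$.
Let $\F$ be intermediate for this pair.
We claim that, for $v,w\in V$ and $Z\subseteq V\setminus\{v,w\}$ with $|Z|\le k$,
\[
v\not\perp_\F w\mid Z\cup\{z\}\quad\Longleftrightarrow\quad v\not\perp_{\F-z}w\mid Z.
\]
Given the claim, deleting $z$ turns a monotone sequence from $\D_+$ to $\D'_+$ into one from $\D$ to $\D'$ of no larger width.

The implication from right to left is immediate.
For the converse, take a $(Z\cup\{z\})$-open walk that visits $z$.
The set $A=\an_\F(z)\setminus\{z\}$ is closed under taking parents, and each visit to $z$ lies between two visits to $A$.
Let $v'$ and $w'$ be the first and last nodes of the walk in $A$.
The edge before $v'$, if there is one, points out of $v'$, and the edge after $w'$, if there is one, points out of $w'$.
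Hence $v',w'\notin Z$.
If $v'\ne w'$, they are $d$-connected given $Z\cap A$ in $\D_+$, and so in $\F$.
By (F1), an open walk between them stays in $A$ and is therefore $Z$-open.
Substitute this walk, or the trivial walk if $v'=w'$, for the segment from $v'$ to $w'$.
The result is a $Z$-open walk in $\F-z$.
\end{proof}

\begin{thrm}\label{thm:small}
If $1\le k\le n-42$, then $\rho_k(n)\ge(n-k-21)^2/4$.
\end{thrm}

\begin{proof}
By Lemma~\ref{lem:pad}, it suffices to treat $k=1$ and $n\ge43$.
Choose $q$ so that $3(q-2)$ is a multiple of $3$ nearest to $(n-21)/2$, and put $p=n-21-3(q-2)$.
Then $q\ge6$ and $|p-3(q-2)|\le3$, so $q\le3q-9\le p\le3q-3\le\binom q2$.
Definition~\ref{def:one} gives DAGs on $n$ nodes, with $\D$ of type~1 and $\D'$ of type~2.
By Lemma~\ref{lem:one}, every monotone sequence between them has width at least
\[
3p(q-2)\ge\frac{(n-21)^2-9}{4}\ge\frac{(n-22)^2}{4}.\qedhere
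\]
\end{proof}

\subsection{Monotone Transformations for Large Conditioning Sets}

The bound of Theorem~\ref{thm:small} fades as $k$ approaches $n$, as Chickering's theorem would lead one to expect.
In fact, the required moves become almost as large as the whole graph.
We build a dense chordal graph whose orientation propagates from either end, and attach eleven nodes which ensure that one of the two ends always determines it.

Fix $t\ge4$ and disjoint nonempty sets $B_1,\dots,B_t$.
Number the sets
\[
\{a_0\},\{a_1\},\dots,\{a_t\},\;B_1,\dots,B_t,\;\{c_1\},\dots,\{c_t\},\{r\}
\]
as \emph{levels} $0,1,\dots,3t+1$.
Let $\Gamma$ be the graph that joins two of these nodes when their levels differ by at most $t$, with one more node $\ell$ joined only to $a_0$.
Let $P$ be its node set, ordered with $\ell$ first and then by level, with ties broken arbitrarily.
The earlier neighbors of any node are pairwise adjacent, and so are the later ones.
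Hence the \emph{forward} and \emph{backward} orientations of $\Gamma$ along this order have no v-structures, and they are Markov equivalent \citep{VP90}.

\begin{defn}\label{def:two}
Let $U=\{u_0,u_1,u_2\}$, and let $\Lambda_i=\{x_i,y_i,s_i,g_i\}$ for $i=1,2$.
Put $V=P\cup U\cup\Lambda_1\cup\Lambda_2$ and $k=|P|+3=n-8$.
Let $Z_i=P\cup\{u_0,u_i,x_{3-i}\}$, a set of size $k$.
With $i$ ranging over $\{1,2\}$, define two DAGs:
\begin{itemize}
\item $\D$ consists of the forward orientation of $\Gamma$ and the edges $u_0\to x_i\leftarrow u_i$ and $y_i\leftarrow x_i\to\ell$;
\item $\D'$ consists of the backward orientation of $\Gamma$, all edges from $U$ to $P$, the edges $g_i\to r$, and the edges given by
\[
\pa_{\D'}(x_i)=P\cup U\cup\{s_i,g_i\},\qquad\pa_{\D'}(y_i)=Z_i\cup\{s_i\}.
\]
\end{itemize}
\end{defn}

Both DAGs are symmetric under exchanging $u_1$ with $u_2$ and $\Lambda_1$ with $\Lambda_2$.
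The next three lemmas refer to this pair.

\begin{lem}\label{lem:imap}
We have $\D\le_k\D'$.
\end{lem}

\begin{proof}
Let $v\perp_{\D'}w\mid Z$ with $|Z|\le k$.
The nodes $s_i$ and $g_i$ are isolated in $\D$, so we may assume that $v$ and $w$ are not among them.
Up to symmetry, six kinds of nonadjacent pairs remain.
In the first three, $Z$ also separates the pair in $\D$, and the last three cannot occur.
\begin{enumerate}[label=(\roman*)]
\item $v,w\in U$.
The set $Z$ avoids the descendants of their common child $r$.
So it consists of sources of $\D$, and it separates the sources $v$ and $w$ there.
\item $v,w\in P$.
Then $Z\cap P$ separates them in the backward orientation of $\Gamma$, and hence in the forward one.
In $\D$, only $\ell$ joins $P$ to the other nodes, so every path from $v$ to $w$ stays in $P$.
As $\de_\D(P)=P$, all these paths are blocked by $Z$.
\item $\{v,w\}=\{u_2,y_1\}$.
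The paths $u_2\to x_2\to y_1$ and $u_2\to x_2\leftarrow u_0\to y_1$ force $x_2,u_0\in Z$.
These two nodes block every path from $u_2$ to $y_1$ in $\D$.
\item $\{v,w\}=\{x_1,x_2\}$.
The common parents force $Z=P\cup U$, but then the path $x_1\leftarrow g_1\to r\leftarrow g_2\to x_2$ is open.
\item $\{v,w\}=\{x_1,y_1\}$.
The common parents force $Z=P\cup\{u_0,u_1,s_1\}$, but then the path $x_1\leftarrow u_2\to x_2\to y_1$ is open.
\item $\{v,w\}=\{y_1,y_2\}$.
The common parents force $Z\supseteq P\cup\{u_0\}$.
Blocking the paths
\[
y_1\leftarrow s_1\to x_1\to y_2,\qquad y_1\leftarrow x_2\leftarrow s_2\to y_2,\qquad y_1\leftarrow u_1\to r\leftarrow u_2\to y_2
\]
takes three more nodes, so $|Z|>k$.\qedhere
\end{enumerate}
\end{proof}

Every intermediate DAG inherits the following separations of $\D'$, together with their symmetric versions.
\begin{enumerate}[label=(S\arabic*)]
\item The seven sources $u_0,u_1,u_2,s_1,s_2,g_1,g_2$ of $\D'$ are pairwise independent.
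\item Each node of $P$ is $k$-separable from each of its non-neighbors in $\D'$.
This follows from (F3), since these non-neighbors are sources or lie in $P$, and nodes of $P$ have at most $k$ parents.
In particular, $\ell\perp a_i\mid U\cup\{a_0\}$ for $1\le i\le t$.
\item $y_1\perp v\mid Z_1$ for $v\in\{u_2,s_2,g_2\}$.
An open walk from $y_1$ must go to $s_1$.
It then stays in $\de_{\D'}(s_1)=\{s_1,x_1,y_1,y_2\}$, since this set is disjoint from $Z_1$.
\item $s_1\perp x_2\mid\emptyset$ and $g_1\perp x_2\mid U\cup\{r,g_2\}$.
For the latter, an open walk from $g_1$ that enters $r$ must return to $g_1$, and one that enters $x_1$ can only continue to $y_2$.
\end{enumerate}
Consequently, in every intermediate DAG,
\begin{equation}\label{eq:local}
\text{$s_i$ has neighbors only in $\Lambda_i$, and $g_i$ has neighbors only in $\Lambda_i\cup\{r\}$.}
\end{equation}

\begin{lem}\label{lem:lock}
In every intermediate DAG $\F$, the nodes of $U$ are sources.
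If $\F$ contains neither $g_1\to r$ nor $g_2\to r$, then no node of $P$ is an ancestor of $x_1$ or $x_2$.
\end{lem}

\begin{proof}
Let $u\in U$.
Every other node $v$ is a source of $\D'$ or has, in $\D$, at least two ancestors in $U$.
So $N_\D[v]$ contains a source of $\D'$ other than $u$, while $N_{\D'}[u]$ does not.
By \eqref{eq:anc}, $u$ is a source of $\F$.

We next show that neither $x_1$ nor $y_1$ is an ancestor of $x_2$ in $\F$.
Suppose that $v\in\{x_1,y_1\}$ is one, and let $Q=P\cap\an_\F(x_2)$.
We claim that $v\not\perp_\F u_2\mid Z_1$.
There are two cases.

(i) Suppose $Q=\emptyset$.
The source $u_2$ is dependent on $x_2$, so there is a walk $v\to\cdots\to x_2\leftarrow\cdots\leftarrow u_2$.
Its interior contains no source and no node of $P$, so it is $Z_1$-open.

(ii) Suppose $Q\ne\emptyset$, and put $Z=Q\cup\{u_0,u_1\}$.
In $\D$ we have $Q\subseteq\de_\D(\ell)$, so the path $y_1\leftarrow x_1\to\ell\leftarrow x_2\leftarrow u_2$ shows that $v\not\perp_\D u_2\mid Z$.
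Take a $Z$-open walk between $v$ and $u_2$ in $\F$.
By (F1), each of its nodes lies in $U$ or is a proper ancestor of $x_2$.
So it avoids $Z_1\setminus Z=(P\setminus Q)\cup\{x_2\}$, and it is $Z_1$-open.

If $v=y_1$, the claim contradicts (S3).
If $v=x_1$, then $x_1\in\an_\F(Z_1)$, and $y_1\not\perp_\F x_1\mid Z_1$ because these nodes are adjacent in $\D$.
Now (F2) gives $y_1\not\perp_\F u_2\mid Z_1$, again contradicting (S3).

Assume now that $\F$ contains neither edge $g_i\to r$.
By \eqref{eq:local}, a directed path can leave $\Lambda_i$ only from $x_i$ or $y_i$.
With the above and its symmetric version, this gives
\begin{equation}\label{eq:sides}
\Lambda_1\cap\an_\F(x_2)=\emptyset=\Lambda_2\cap\an_\F(x_1).
\end{equation}
Let $A=\an_\F(\{x_1,x_2\})$, and suppose that $R=P\cap A$ is nonempty.
The set $R\cup U$ has size at most $k$ and opens $x_1\to\ell\leftarrow x_2$ in $\D$.
Hence $\F$ has an $(R\cup U)$-open walk from $x_1$ to $x_2$.
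Sources cannot be colliders, so this walk avoids $U$, and by (F1) it lies in $A$.
Each of its nodes outside $\Lambda_1\cup\Lambda_2$ is therefore a collider in $R$.
Colliders are never consecutive, so the walk contains nodes $v_1\in\Lambda_1$ and $v_2\in\Lambda_2$ that are adjacent or have a common child in $R$.
In both cases, $v_1$ and $v_2$ have a common descendant in $A$.
They are then ancestors of the same $x_i$, contradicting \eqref{eq:sides}.
\end{proof}

\begin{lem}\label{lem:flip}
In every intermediate DAG $\F$, either $b\to b'$ for all $b\in B_i$ and $b'\in B_j$ with $i<j$, or $b\leftarrow b'$ for all such pairs.
\end{lem}

\begin{proof}
We first show that the skeleton of $\F$ on $P$ is $\Gamma$.
By (S2), it is a subgraph of $\Gamma$.
Each node of $P$ has at least $t+1$ non-neighbors in $\Gamma$, and in $\F$ it is also nonadjacent to $s_1$ and $s_2$.
So it has at most $n-t-4\le k$ parents in $\F$.
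By (F3), two nodes of $P$ that are nonadjacent in $\F$ are $k$-separable in $\F$, hence in $\D$, and so are nonadjacent in $\Gamma$.

Fix $b\in B_i$ and $b'\in B_j$ with $i<j$.
For $g\in\{g_1,g_2\}$, the path
\[
a_0\leftarrow a_i\leftarrow b\leftarrow b'\leftarrow c_j\leftarrow r\leftarrow g
\]
is induced in $\D'$.
By (S2), the outer nodes of any consecutive triple on it are separated in $\D'$ by a set of size at most $k$.
This set contains the middle node and also separates them in $\F$.
So none of these triples forms a collider in $\F$.
If $\F$ contains $g_1\to r$ or $g_2\to r$, it follows that $r\to c_j\to b'\to b$.

Suppose that $\F$ contains neither edge.
It suffices to prove that $a_0\to a_i$, since this forces $a_i\to b\to b'$.
Assume instead that $a_i\to a_0$.
From $\D$ we inherit $x_1\not\perp_\F a_i\mid U$.
As $U$ consists of sources, an open walk avoids $U$ and has no colliders.
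Its top is an ancestor of $x_1$, and so lies outside $P$ by Lemma~\ref{lem:lock}.
Let $v$ be the last node outside $P$ on the directed path from the top to $a_i$.
Since $v\notin U$ and $v$ has a child in $P$, \eqref{eq:local} gives $v\in\{x_1,y_1,x_2,y_2\}$.
Each of these nodes is $d$-connected to $\ell$ given $U\cup\{a_0\}$ in $\D$, and hence in $\F$.
Extend an open walk from $\ell$ to $v$ by the directed path from $v$ to $a_i$, which avoids $a_0$ by acyclicity.
This shows that $\ell\not\perp_\F a_i\mid U\cup\{a_0\}$, contradicting (S2).
\end{proof}

Together, the two constructions cover all orders from $1$ to $n-8$.

\begin{thrm}[Quadratic Width]\label{thm:main}
For $1\le k\le n-8$, with an absolute implied constant,
\[
\max\left\{\frac{(n-k)^2}{4},\ \frac{k^2}{2}\right\}-O(n^{3/2})\ \le\ \rho_k(n)\ \le\ \binom n2 .
\]
In particular:
\begin{enumerate}
\item $\rho_k(n)\ge n^2/12$ for all these $k$, once $n$ is large enough;
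\item $\rho_k(n)\ge(\frac12-o(1))\binom n2$ if $k=o(n)$;
\item $\rho_k(n)=(1-o(1))\binom n2$ if $n-k=o(n)$.
\end{enumerate}
\end{thrm}

\begin{proof}
The upper bound is given by the one-step sequence $\D,\D'$.
The first term of the maximum comes from Theorem~\ref{thm:small}, and is absorbed by the error term when $n-k<42$.
For the second term we may likewise assume that $k\ge25$.
Let $t=\lfloor\sqrt k\rfloor$, and divide $k-2t-6\ge t$ nodes as evenly as possible into $B_1,\dots,B_t$.
Then $|P|=k-3$, and Lemma~\ref{lem:imap} gives a pair $\D\le_k\D'$ on $k+8$ nodes.
The edges between distinct sets $B_i$ point forward in $\D$ and backward in $\D'$.
By Lemma~\ref{lem:flip}, every monotone sequence has a step that reverses all of them.
Using Lemma~\ref{lem:pad},
\[
\rho_k(n)\ge\rho_k(k+8)\ge\Bigl(1-\frac1t\Bigr)\binom{k-2t-6}{2}=\frac{k^2}{2}-O(k^{3/2}).
\]
The maximum is smallest at $k=(\sqrt2-1)n$, where it equals $(\frac32-\sqrt2)n^2>n^2/12$.
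This gives item~1, and the other two items are immediate.
\end{proof}

These bounds cannot be avoided by choosing other representatives of the classes.
Two DAGs are \emph{$k$-Markov equivalent} if each is an order-$k$ I-map of the other \citep{K23}, and $\le_k$ is a partial order on the resulting classes.

\begin{cor}\label{cor:cover}
For $0\le k\le n-2$, there are two distinct comparable $k$-Markov equivalence classes, with no class strictly between them, such that every member of one is at distance at least $\rho_k(n)$ from every member of the other.
\end{cor}

\begin{proof}
\citet[extended version, Corollary~3]{WL20} show that the edge-maximal members of a class form one Markov equivalence class, and covered edge reversals connect the latter \citep{C95}.
Any member can be extended to an edge-maximal one by single insertions.
The graphs along the way stay in the class, since insertions never create $d$-separations.
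So single-edge moves connect every class.
Define the distance between two classes as the least distance between their members, and let $d\ge1$ be its largest value over pairs of classes that are consecutive in the partial order.
Following a maximal chain of classes joins any pair $\D\le_k\D'$ with width at most $d$.
Hence $d\ge\rho_k(n)$.
\end{proof}

\section{Discussion}

Once conditioning sets are bounded, equivalence and inclusion behave very differently.
Single-edge moves connect every class at every order.
Between nested classes, Theorem~\ref{thm:zero} shows that the moves of \citet{MDMS22} need to be supplemented by insertions and by one operation of linear size, which rewires a single source.
No such repair exists at the order $k=1$ that they propose as a next step, or at any order up to $n-8$.
By Theorem~\ref{thm:main}, some move must then change the edges at a constant fraction of all nodes.

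This limits algorithms modeled on GES.
Consider a backward phase that moves among the order-$k$ I-maps of the true DAG and never gives up a separation.
By Corollary~\ref{cor:cover}, it can be trapped one class above the truth unless its moves can change $\rho_k(n)$ edges.
The bounds do not apply to searches that accept non-monotone steps, such as the sampler of \citet{DMMS22}, or to searches within a fixed UEC.
They also do not exclude large moves that can be found efficiently.

Some cases remain open.
For fixed $k\ge1$, we have only placed the coefficient of $n^2$ between $\frac14$ and $\frac12$.
For $k=n-7$ and $k=n-6$, Theorem~\ref{thm:zero} and Lemma~\ref{lem:pad} give $\rho_k(n)\ge4$, and we do not know whether single edges suffice for $n-5\le k\le n-3$.
Finally, our examples have nodes of large in-degree, so it would be useful to know the required width when $\D$ and $\D'$ have bounded degree.

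\end{document}
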